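# A superpolynomial lower bound for inferring voltage statistics from the spike train of nonlinear integrate-and-fire neurons with white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spikes of a neuron are easier to record than its membrane voltage. For the leaky integrate-and-fire (IF) model with white Gaussian noise, Klett and Lindner expressed the susceptibility and power spectrum of the voltage by spike-train statistics. Here we show that such an inference becomes unstable if the voltage dynamics contain an unknown nonlinearity, however small in a $C^k$ norm. For non-refractory IF models with white noise and every large $n$, we construct two nonlinearities whose voltage statistics at a given non-zero frequency differ by at least $e^{-Cn}$. Their spike trains of duration $T$ differ by at most $(1+T)^2e^{-n^2}$ in total variation. The latter bound holds for all piecewise analytic stimuli with amplitude and inverse time scale up to $2^n$, including stimuli chosen in closed loop. If these scales are at most a small power of $1/\delta$, estimating the voltage susceptibility or spectrum to accuracy $\delta$ from spikes therefore takes a worst-case time of at least $\exp[c\ln^2(1/\delta)]$.

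## I. Introduction

Spontaneous activity and stimulus response of a noisy neuron constrain each other. For IF models with Gaussian noise, this connection takes the form of fluctuation-response relations [1], which have been extended to refractory periods [2] and shot noise [3]. Klett and Lindner [4] added relations for the subthreshold voltage $v$. For the leaky IF (LIF) model with white noise of intensity $D$, threshold $v_T$ and reset $v_R$, they obtained

$$
\chi_v=\frac{1-(v_T-v_R)\chi_x}{1-i\omega},\qquad
S_{vv}=\frac{(v_T-v_R)^2S_{xx}+2D[1-2(v_T-v_R)\,\mathrm{Re}\,\chi_x]}{1+\omega^2}. \tag{1}
$$

The first formula is a response-response relation (RRR). Both turn measurements of the spike train $x$ into voltage statistics, and they amplify errors only by a constant factor.

For a general voltage dynamics $f(v)$, the RRR of ref. [4] reads $-i\omega\chi_v=1+\chi_f-(v_T-v_R)\chi_x$. It contains a second subthreshold quantity, $\chi_f$, and the corresponding formula for $S_{vv}$ does not close either. Can these relations be improved so that only spike statistics remain? Other frequencies, higher-order correlations and the whole nonlinear response would be available for this purpose.

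Earlier work on inference from threshold crossings concerns the parameters or coefficients of the dynamics. For three standard IF models, firing rate and coefficient of variation fix the input parameters [5]. Bal and Chou [6] recover an unknown drift from a first-passage distribution when the drift is known on half of the domain, and they find this severely ill-posed. Data taken at several forces improve the reconstruction [7]. If the starting point is spread over the domain and observed, the drift can be estimated at polynomial minimax rates [8]. None of this decides our question. An IF neuron always restarts at $v_R$, and a fine structure of $f$ that is averaged out of the spike train might be averaged out of the voltage statistics as well.

In this work, we construct structures that are hidden from the spike train, up to an error smaller than any power of their effect on the voltage. We use the iterated-integral expansion of Chen and Fliess [9], products familiar from the Mal'cev identities of nilpotent groups [10], and an order-raising composition modeled on those of Suzuki and Yoshida [11]. Hiding a small structure order by order is also the idea behind enhanced near-cloaking [12]. The new ingredient is a commutator identity that separates the observation of spikes from the observation of the voltage.

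Section II specifies the model and the admissible experiments, and sec. III states the results. We build the two neurons in sec. IV, compare their spectra and susceptibilities in sec. V, and compare their spike trains in sec. VI. Section VII discusses the scope of the bound.

## II. Models and measures

We consider the non-refractory IF model

$$
\dot v=f(v)+I(t)+\sqrt{2D}\,\xi(t)-(v_T-v_R)x(t), \tag{2}
$$

with white Gaussian noise $\xi$ and known $D>0$ and $v_R<v_T$. The firing rate $r_0$ and the spectra $S_{xx},S_{xv},S_{vv}$ refer to $I=0$. The susceptibilities $\chi_x,\chi_v$ describe the linear response to $I=\varepsilon e^{-i\omega t}$. All conventions are those of ref. [4].

**Nonlinearities.** Fix a smooth reference function $f_0$ on $(-\infty,v_T]$ with bounded derivative and $\liminf_{v\to-\infty}f_0(v)>0$. Assume that it is analytic near a point $v_*<v_T$ with $v_*\ne v_R$. The leaky and exponential IF models qualify, as does the perfect IF model with positive drift. For any fixed integer $k\ge2$ and any $\eta>0$, let

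$$
\mathcal F=\{f\text{ smooth}:\ f=f_0\text{ outside }[v_*,v_*+\eta],\ \|f-f_0\|_{C^k}\le\eta\}.
$$

**Experiments.** An input has *resolution* $A\ge1$ if it is smooth except at break points that are at least $1/A$ apart, and between these

$$
|I^{(j)}(t)|\le A^{j+1}j!\qquad(j\ge0). \tag{3}
$$

It may jump at the break points. Examples are current steps, decaying exponentials, and bounded signals that are band-limited or sampled and held.

An *experiment* of duration $T$ and resolution $A$ starts at $v=v_R$. At time zero and after each spike, the experimenter selects an input of resolution $A$ and applies it until the next spike. The choice may depend on all earlier spike times and on random numbers independent of $\xi$. The *record* consists of these numbers and the spike times in $(0,T)$. We compare records by the total variation distance $d_{\rm TV}$, the largest difference in the probability of any event.

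## III. Limits of the inference from spikes to voltage

### A. Twin neurons

For two nonlinearities $f_U,f_V$, the symbol $\Delta$ denotes the value of a statistic for $f_V$ minus its value for $f_U$.

**Result 1.** *Fix $m\in\{1,2\}$ and a compact frequency band $\Omega\subset(0,\infty)$. There is a constant $C$ such that, for every large $n$, there are $f_U,f_V\in\mathcal F$ and a number $\delta_n\in[e^{-Cn},e^{-n}]$ with the following properties.*

*(i) In every experiment of duration $T$ and resolution $A\le2^n$, the records satisfy*

$$
d_{\rm TV}\le(1+T)^2e^{-n^2}. \tag{4}
$$

*(ii) On $\Omega$,*

$$
|\Delta r_0|+|\Delta\chi_x|+|\Delta S_{xx}|+|\Delta S_{xv}|\le e^{-n^2}. \tag{5}
$$

*(iii) Uniformly on $\Omega$, as $n\to\infty$,*

$$
\Delta\chi_v=\delta_n\big[(-i\omega)^{m+1}+o(1)\big],\qquad
\Delta S_{vv}=-2D\delta_n\big[\mathrm{Re}\,(-i\omega)^m+o(1)\big]. \tag{6}
$$

The choice $m=1$ separates the values of $\mathrm{Re}\,\chi_v$. The choice $m=2$ separates those of $\mathrm{Im}\,\chi_v$ and $S_{vv}$. Since $e^{-n^2}$ is eventually smaller than any power of $\delta_n$, none of these three quantities is a Hölder-continuous function, on $\mathcal F$, of the statistics in Eq. (5). This holds for every Hölder exponent, even if the function may use the whole band $\Omega$.

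### B. Lower bound on the recording time

**Result 2.** *Fix $\omega>0$ and let $\vartheta$ be $\mathrm{Re}\,\chi_v(\omega)$, $\mathrm{Im}\,\chi_v(\omega)$ or $S_{vv}(\omega)$. There is $c>0$ such that the following holds for all small $\delta$. Suppose an experiment of resolution $A\le\delta^{-c}$ yields an estimate that, for every $f\in\mathcal F$, lies within $\delta$ of $\vartheta$ with probability at least $2/3$. Then its duration obeys*

$$
T\ge\exp\big[c\ln^2(1/\delta)\big]. \tag{7}
$$

This follows from Result 1 by Le Cam's two-point argument. Take $n=\lfloor\ln(1/\delta)/(2C)\rfloor$ and the appropriate $m$. Then $\delta_n\ge\sqrt\delta$, so $|\Delta\vartheta|>2\delta$. For small $c$ we also have $A\le2^n$. The estimate lies within $\delta$ of $\vartheta[f_U]$ with probability at least $2/3$ under $f_U$ and at most $1/3$ under $f_V$. Equation (4) thus gives $(1+T)^2\ge e^{n^2}/3$, which implies Eq. (7).

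It remains to prove Result 1. We set $D=1$ by measuring voltage in units of $\sqrt D$. This divides $S_{vv}$ by $D$, leaves $\chi_v$ unchanged, and otherwise introduces constant factors that do not affect the estimates. Below, $n$ is large, and $C$ denotes varying constants independent of $n$ and of the experiment.

## IV. Construction of the twin neurons

### A. Transfer operator of a narrow perturbation

A *profile* is a smooth function $U$ on an interval $[0,L]$ that vanishes near both ends and satisfies $|U|\le1$. We insert it at a small scale $h$:

$$
f_U(v)=f_0(v)-\frac{d}{dv}U\Big(\frac{v-v_*}{h}\Big). \tag{8}
$$

The perturbation occupies $[v_*,v_*+\ell]$, where $\ell=hL$. On this interval, all Fokker-Planck equations that we need have the form

$$
J=(f_U+a_1)P-P',\qquad J'=-b(v)P. \tag{9}
$$

A prime denotes $\partial_v$. Density $P$ and current $J$ are vector-valued, and $a_1$ and $b(v)=b_0+vb_1$ are linear operators that need not commute. With $a(v)=f_0(v)+a_1$, the column $\Phi=(e^UP,-J)$ obeys

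$$
\Phi'=M_U\Phi,\qquad
M_U=\begin{pmatrix}a&e^{U}\\ e^{-U}b&0\end{pmatrix}=:M_0+e^UM_++e^{-U}M_-. \tag{10}
$$

Iteration gives the transfer operator across the perturbation,

$$
\Pi_U(h)=\sum_{j\ge0}h^j\int_{L>y_1>\dots>y_j>0}M_U(y_1)\cdots M_U(y_j)\,dy. \tag{11}
$$

In the factor $M_U(y)$, the profile is evaluated at $y$, and $a,b$ are evaluated at $v_*+hy$. We write $\Pi_U^{[n]}$ for the sum over $j\le n$. Choose $\ell_0\in(0,1]$ such that $f_0$ is analytic and bounded on the complex disk $|v-v_*|<2\ell_0$. Each term of Eq. (11) is then analytic in complex $h$ for $|h|L\le\ell_0$.

To separate the profile from the operators, we introduce non-commuting letters $X_0,X_+,X_-$ and the *signature*

$$
\mathcal S(U)=\sum_{j\ge0}\int_{L>y_1>\dots>y_j>0}X(y_1)\cdots X(y_j)\,dy,\qquad
X(y)=X_0+e^{U(y)}X_++e^{-U(y)}X_- .
$$

This formal series has three elementary properties:

- The absolute coefficients of its part $\mathcal S_j$ of degree $j$ sum to at most $(5L)^j/j!$.
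- If $UV$ denotes the profile $V$ followed by $U$, then $\mathcal S(UV)=\mathcal S(U)\mathcal S(V)$.
- The dilation $U^\gamma(y)=U(y/\gamma)$ multiplies $\mathcal S_j$ by $\gamma^j$.

Let the letters act from the right on operator matrices $G(v)$ by

$$
G\cdot X_0=G'+GM_0,\qquad G\cdot X_\pm=GM_\pm .
$$

Words act letter by letter. For a polynomial $p$ in the letters, put $\pi(p)=(1\cdot p)(v_*)$. If $\Pi(y)$ is the series (11) with $y$ in place of $L$, the product rule gives

$$
\partial_y[G(v_*+hy)\Pi(y)]=h\,(G\cdot X(y))(v_*+hy)\,\Pi(y).
$$

Starting with $G=1$ and integrating repeatedly, we obtain the Chen-Fliess expansion [9],

$$
\Pi_U(h)=\sum_jh^j\,\pi(\mathcal S_j(U)), \tag{12}
$$

as an identity of formal power series. In particular, it gives the Taylor coefficients of $\Pi_U^{[n]}$ through order $n$.

### B. A commutator that acts only on voltage observables

There is a combination $Z$ of iterated commutators of the letters, homogeneous of degree $d=2m+5$, such that for all $a$ and $b$

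$$
G\cdot Z=G\begin{pmatrix}0&0\\ b'\,b^m\,(b'+[b,a])&0\end{pmatrix}. \tag{13}
$$

A stimulus enters Eq. (9) through $a$, while $b$ is the time derivative. Then $b'=0$, and $Z$ acts as zero whatever the stimulus. Measuring the voltage, in contrast, will put a term proportional to $v$ into $b$.

To derive Eq. (13), write $p^+$ and $p^-$ for the matrices whose only entry is the operator $p$, in the upper right and lower left corner, respectively. For the triple bracket $\{p,r,s\}=[[p,r],s]$, matrix multiplication gives

$$
\{p^\pm,r^\mp,s^\pm\}=(prs+srp)^\pm. \tag{14}
$$

Put $q=ba+b'$. By the definition of the action and Eq. (14), the following elements act by right multiplication:

| Element | Degree | Multiplies by |
|---|---|---|
| $Y=[X_0,X_+]$ | 2 | $a^+$ |
| $W=[X_-,X_0]$ | 2 | $q^-$ |
| $H_0^+=X_+$, $\ H_j^+=\frac12\{X_+,X_-,H_{j-1}^+\}$ | $2j+1$ | $(b^j)^+$ |
| $H_1^-=X_-$, $\ H_j^-=\frac12\{X_-,X_+,H_{j-1}^-\}$ | $2j-1$ | $(b^j)^-$ |

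Now define

$$
Z=\tfrac12\{W,H_m^+,W\}-\tfrac12\{W,H_{m-1}^+,\{X_-,Y,X_-\}\}+\tfrac14\{X_-,\{Y,H_m^-,Y\},X_-\}.
$$

Each term has degree $2m+5$. By Eq. (14), $Z$ multiplies by the matrix with lower left entry

$$
qb^mq-qb^mab-bab^mq+bab^mab=(q-ba)\,b^m\,(q-ab).
$$

This is Eq. (13).

### C. Removal of all other differences

For a pair of profiles $(U,V)$ of equal length, let $\mathcal D=\mathcal S(V)-\mathcal S(U)$. The symbol $O_j$ stands for terms of degree at least $j$. For every small $\alpha>0$, Appendix A provides a pair with

$$
\mathcal D=\theta Z+O_{d+1},\qquad\theta=\alpha^{2d+1}. \tag{15}
$$

Its length is bounded independently of $\alpha$. Both profiles consist of copies of one fixed bump, with heights $0$ or $\pm\alpha$ and widths at least one.

We remove the remainder degree by degree. For $j=d+1,\dots,n$ in turn, set $\gamma=2^{-1/j}$ and replace

$$
(U,V)\ \longrightarrow\ (UV^\gamma V^\gamma,\ VU^\gamma U^\gamma).
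$$

Exchanging one factor at a time shows that

$$
\mathcal D\ \longrightarrow\ \mathcal D\,\mathcal S(U^\gamma U^\gamma)-\mathcal S(U)\,\mathcal D^\gamma\,\mathcal S(U^\gamma)-\mathcal S(UV^\gamma)\,\mathcal D^\gamma, \tag{16}
$$

where $\mathcal D^\gamma$ is the dilated series. We apply this linear rule separately to the terms that descend from $\theta Z$ and to the remainder. If the remainder is $O_j$, its part of degree $j$ is multiplied by $1-2\gamma^j=0$, so it becomes $O_{j+1}$. Each term containing $Z$ splits into three, with weights $1,-\gamma^d,-\gamma^d$. The final pair therefore has length $L\le C3^n$ and satisfies

$$
\mathcal D=\theta\sum_i\beta_i\,\mathcal S(U_i)\,Z\,\mathcal S(V_i)+O_{n+1}. \tag{17}
$$

Here $U_i$ and $V_i$ are possibly empty profiles whose two lengths add up to at most $L$. The weights obey

$$
\sum_i|\beta_i|\le3^n,\qquad
\Big|\sum_i\beta_i\Big|=\prod_{j=d+1}^n\big(2^{1-d/j}-1\big)\in[14^{-n},1], \tag{18}
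$$

because $d\le9$ and $2^{1/10}-1>1/14$. After interchanging $U$ and $V$ if necessary, $\sum_i\beta_i>0$.

The twin neurons are given by Eq. (8) with

$$
h=e^{-Kn},\qquad\alpha=h^{k+2},
$$

where the constant $K\ge5$ will be fixed in sec. VI. The perturbation has width $\ell\le C(3e^{-K})^n$. Every bump in it has width at least $h\prod_j2^{-1/j}\ge h/n$. Its $C^k$ norm is thus at most $C\alpha(n/h)^{k+1}=Chn^{k+1}$, so $f_U,f_V\in\mathcal F$ for large $n$. We also note that

$$
\kappa:=\theta h^d\sum_i\beta_i\in[e^{-Cn},h]. \tag{19}
$$

If $Z$ acts as zero, so does every product containing it. Equations (12) and (17) then imply

$$
\Pi_V^{[n]}(z)-\Pi_U^{[n]}(z)\ \text{ has a zero of order at least }n+1\text{ at }z=0. \tag{20}
$$

Here the profiles are held fixed and the scale is treated as a complex variable $z$.

## V. Spectra and susceptibilities of the twin neurons

### A. Fokker-Planck equations in frequency space

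Put $\lambda=-i\omega$. The standard equations for the linear response and the transformed correlation functions [4,13] can be combined into

$$
\begin{aligned}
J_0&=fP_0-P_0', & J_0'&=r_0\,\delta(v-v_R),\\
J_1&=fP_1+\sigma_1P_0-P_1', & J_1'&=-\lambda P_1+\sigma_2vP_0+(R+\sigma_3r_0)\,\delta(v-v_R).
\end{aligned}
$$

The solutions decay at $-\infty$ and satisfy

$$
P_0(v_T)=P_1(v_T)=0,\qquad J_1(v_T)=R,\qquad\int P_0\,dv=1. \tag{21}
$$

The three sources represent a periodic stimulus, an initial weighting with the voltage, and an initial spike. Let $Q=\int vP_1\,dv$. Write $R^{(j)},Q^{(j)}$ for the values when $\sigma_j=1$ and the other two sources vanish. Then

$$
\chi_x=R^{(1)},\quad\chi_v=Q^{(1)},\quad S_{vv}=2\,\mathrm{Re}\,Q^{(2)},\quad
S_{xx}=r_0+2\,\mathrm{Re}\,R^{(3)},\quad S_{xv}=R^{(2)}+\overline{Q^{(3)}}. \tag{22}
$$

The stationary means contribute imaginary terms proportional to $1/\lambda$, which cancel in the spectra.

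We treat the two integrals as additional currents, $J_2(v)=\int_{-\infty}^vv'P_1\,dv'$ and $J_3(v)=\int_{-\infty}^vP_0\,dv'$. Fix $v_-<\min(v_*,v_R)$. Define auxiliary densities by $J_i=fP_i-P_i'$ and $P_i(v_-)=0$ for $i=2,3$; they do not enter any other equation. Near $v_*$, the system now has the form (9) with

$$
a_1=\sigma_1E_{10},\qquad b=\lambda E_{11}-v(\sigma_2E_{10}+E_{21})-E_{30},
$$

where $E_{ij}$, $0\le i,j\le3$, are the matrix units. We find

$$
b'=-\sigma_2E_{10}-E_{21},\qquad b'+[b,a]=(\sigma_1\lambda-\sigma_2)E_{10}-\sigma_1vE_{20}-E_{21}.
$$

Together with $bE_{10}=\lambda E_{10}-vE_{20}$ and $bE_{2j}=0$, this gives

$$
b'b^m(b'+[b,a])=-\zeta E_{20},\qquad\zeta=\lambda^m(\sigma_1\lambda-\sigma_2). \tag{23}
$$

Thus $1+s\,\pi(Z)$ adds $s\zeta P_0$ to $J_2$ and changes nothing else.

### B. Difference of the transfer matrices

In this finite-dimensional setting, the series (11) converges and is bounded by a constant for $|h|L\le\ell_0$. By Cauchy's estimate, the terms of degree above $n$ in Eq. (12) sum to at most

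$$
C(\ell/\ell_0)^{n+1}\le e^{-3n^2}. \tag{24}
$$

For the lower degrees we use Eq. (17). Degree $d$ contributes $\kappa\,\pi(Z)$. A word $p$ of length $j$ satisfies $\|\pi(p)\|\le(Cj)^j$, by Cauchy's estimate on $j$ nested disks. Hence the degrees $d+1,\dots,n$ contribute at most

$$
C\theta h^d3^n\sum_{j\ge1}\frac{(5\ell)^j}{j!}[C(d+j)]^{d+j}\le C\theta h^d3^n\ell\le C\kappa\,(126\,e^{-K})^n .
$$

This is $o(\kappa)$ because $e^5>126$. By Eq. (19), the bound (24) is $o(\kappa)$ as well. Uniformly on $\Omega$, we obtain

$$
\Pi_V-\Pi_U=\kappa\,[\pi(Z)+o(1)]. \tag{25}
$$

### C. Comparison of the statistics

Let $\Pi_0$ be the transfer matrix of the zero profile of length $L$. Outside the perturbation, the solution for $f_U$ equals the solution for $f_0$ with the jump condition $\Phi(v_*+)=\Gamma\,\Phi(v_*-)$, where $\Gamma=\Gamma_U=\Pi_0^{-1}\Pi_U=1+O(\ell)$. The same holds for $V$. We first show that $r_0,R,Q$ depend smoothly on $\Gamma$ near $\Gamma=1$.

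On $(-\infty,v_-]$, $P_0$ is a multiple of $\exp\int f_0$. In the $L^2$ space with weight $\exp(-\int f_0)$, the Fokker-Planck operator with a Dirichlet condition at $v_-$ is self-adjoint. The sources lie in this space, and $\lambda$ is not real. Hence $P_0(v_-)$ and $P_1(v_-)$ determine the decaying solution, and thus $\Phi(v_-)$, linearly. Equation (21) becomes a system of four linear equations for $P_0(v_-),P_1(v_-),r_0,R$, with coefficients affine in $\Gamma$.

For $\Gamma=1$ this system is invertible. In the homogeneous problem, $P_0$ is a multiple of the stationary density and has zero mass, so $P_0=0$ and $r_0=0$. The condition on the current then reads $R=R\langle e^{i\omega\tau}\rangle$, where $\tau$ is the interspike interval. Since $\tau$ has a density, $|\langle e^{i\omega\tau}\rangle|<1$. Therefore $R=0$ and $P_1=0$. This proves smooth dependence, uniformly on $\Omega$.

By Eq. (23), the derivative of $Q$ at $\Gamma=1$ in the direction $\pi(Z)$ is $\zeta P_0(v_*)$. Here $P_0(v_*)>0$ is the stationary density of the reference model. Equation (25) now yields

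$$
\Delta Q=\kappa P_0(v_*)\,[\zeta+o(1)].
$$

With $\delta_n=\kappa P_0(v_*)$ and Eqs. (19) and (22), this proves part (iii).

The numbers $r_0$ and $R$ are determined by the closed subsystem without component 2, on which $Z$ acts as zero. For $Q^{(3)}$ we have $\zeta=0$, so $Z$ acts as zero on the full system. In both cases the relevant transfer matrices differ only by the terms bounded in Eq. (24). This proves part (ii).

## VI. Spike trains of the twin neurons

### A. Reduction to the perturbed interval

We first compare the time $\tau$ from a reset to the next spike, for a fixed input on $[0,T']$ with $T'\le T$. Let $g$ be smooth, compactly supported in $(0,T')$, and bounded by one.

Let $P(v,t)$ and $J(v,t)$ be the density and current of neuron $U$, started at $v_R$ and absorbed at $v_T$. Let $u(v,t)$ be the mean of $g(\tau)$ for neuron $V$ started from $v$ at time $t$. It solves $\dot u+(f_V+I)u'+u''=0$, obeys $|u|\le1$, and vanishes near $t=T'$. Itô's formula, applied to $u$ along trajectories of neuron $U$, gives

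$$
\langle g(\tau)\rangle_U-\langle g(\tau)\rangle_V=\iint(f_U-f_V)Pu'\,dv\,dt
=\Big[\int_0^{T'}(Pu'+Ju)\,dt\Big]_{v=v_*}^{v=v_*+\ell}. \tag{26}
$$

For the second equality, differentiate the bracket in $v$, insert $J'=-\dot P$, and integrate by parts in time. The columns $\Phi=(e^UP,-J)$ and $\Psi=(e^{-V}u',-u)$ satisfy

$$
\Phi'=M_U\Phi,\qquad\Psi'=-M_V^\dagger\Psi, \tag{27}
$$

with $a=a^\dagger=f_0+I$, $b=\partial_t$ and $b^\dagger=-\partial_t$. The dagger also transposes the matrix. At both ends of the perturbation, the time integral in Eq. (26) is the scalar product $(\Psi,\Phi)$.

### B. Time derivatives and break points

Iterating Eq. (27) requires many time derivatives. However, $P$ need not be smooth just after a break point $t_i$ of the input, and $u$ need not be smooth just before it. We therefore always differentiate the factor that is smooth.

Let $B$ be the union of the intervals $[t_i,t_i+1/(2A)]\cap[0,T']$ over the break points in $(0,T')$. Let $F$ be the closure of the rest of $[0,T']$. Let $\mathcal E_F$ consist of the smooth functions on $F$ that vanish to all orders at $0$. Let $\mathcal E_B$ consist of the smooth functions on $B$, required to vanish to all orders at $T'$ if $T'\in B$. With a star denoting the dual space, we pair

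$$
\varphi=(\varphi_F,\varphi_B)\in\mathcal E_F\oplus\mathcal E_B^*
\quad\text{and}\quad
\psi=(\psi_F,\psi_B)\in\mathcal E_F^*\oplus\mathcal E_B
$$

by $(\psi,\varphi)=\psi_F(\varphi_F)+\varphi_B(\psi_B)$. Ordinary functions define functionals by integration. Multiplication by $I$ acts on both spaces. We define $b$ and $b^\dagger$ by

$$
(\psi,b\varphi)=(b^\dagger\psi,\varphi)=\psi_F(\dot\varphi_F)-\varphi_B(\dot\psi_B)+[\psi_B\varphi_F]_{\partial B}. \tag{28}
$$

The last term adds the values at the right ends of the intervals of $B$ and subtracts those at the left ends. An end at $T'$ contributes zero. Integration by parts gives $bP=\dot P$ and $b^\dagger u=-\dot u$, so Eq. (27) holds in these spaces. The operator $b$ is still independent of $v$, and Eq. (20) applies.

Put $\rho=4^{-n}$. On $\mathcal E_F$ and $\mathcal E_B$ we use the submultiplicative norms

$$
|w|_j=\sum_{i\le j}\frac{\rho^{2i}}{i!}\sup|\partial_t^iw|,
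$$

with dual norms $|\cdot|_j^*$. For $0\le j\le n+1$, set

$$
\|\varphi\|_j=|\varphi_F|_j+\frac{|\varphi_B|^*_{n+1-j}}{1+T},\qquad
\|\psi\|_j=|\psi_B|_j+\frac{|\psi_F|^*_{n+1-j}}{1+T}.
$$

Then $|(\psi,\varphi)|\le2(1+T)\|\psi\|_{n+1-j}\|\varphi\|_j$.

We have $|I|_{n+1}\le2A$ and $|\dot w|_{j-1}\le j\rho^{-2}|w|_j$, and $B$ has at most $1+AT$ intervals. Consequently, $M_U$, $M_V$ and their adjoints map $\|\cdot\|_j$ to $\|\cdot\|_{j-1}$ with norm at most $e^{Cn}$. This remains true when the argument of $f_0$ is complex and within $\ell_0$ of $v_*$. Appendix B shows that, throughout the perturbation,

$$
\|\Phi(v)\|_{n+1}+\|\Psi(v)\|_{n+1}\le e^{Cn}. \tag{29}
$$

The constants in these bounds do not depend on $K$.

### C. Comparison of the records

We iterate the integrated form of Eq. (27) $n+1$ times, expressing $\Phi(v_*+\ell)$ through $\Phi(v_*)$ and $\Psi(v_*)$ through $\Psi(v_*+\ell)$. Each of the two remainders contributes at most $(1+T)e^{Cn^2}\ell^{n+1}$ to Eq. (26). The other terms add up to $\mathcal G(h)$, where

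$$
\mathcal G(z)=\Big(\Psi(v_*+\ell),\ \big[\Pi_U^{[n]}(z)-\Pi_V^{[n]}(z)\big]\,\Phi(v_*)\Big)
$$

and the two outer vectors are held fixed. On the disk $|z|\le\ell_0/L$, this function is analytic and bounded by $(1+T)e^{Cn^2}$. By Eq. (20), it has a zero of order at least $n+1$ at the origin. The Schwarz lemma gives

$$
|\langle g(\tau)\rangle_U-\langle g(\tau)\rangle_V|\le(1+T)\,e^{Cn^2}(\ell/\ell_0)^{n+1}\le(1+T)\,e^{-2n^2}, \tag{30}
$$

where we now fix $K$ large enough for the last inequality.

Taking the supremum over $g$ bounds the total variation distance for the next spike time, including the outcome that no spike occurs before $T'$. We give both experiments the same random numbers and couple their intervals one after another. As long as the records agree, the inputs agree, and the next coupling fails with probability at most $(1+T)e^{-2n^2}$. If $N$ is the spike count of neuron $U$, it follows that

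$$
d_{\rm TV}\le(1+\langle N\rangle)(1+T)\,e^{-2n^2}.
$$

Finally, choose a smooth function of $v$ that vanishes below $v_R$ and equals one at $v_T$. It drops by one at each reset, and its drift between resets is at most $CA$. Itô's formula gives $\langle N\rangle\le CA(1+T)$. This proves part (i) and completes the proof of Result 1.

## VII. Summary and Conclusions

We have constructed pairs of white-noise IF neurons whose spike trains agree far more closely than their voltage statistics. The table lists the differences, with $\delta_n\ge e^{-Cn}$ and $\omega\in\Omega$.

| Quantity | Difference between the twins |
|---|---|
| Record of any experiment of resolution up to $2^n$ | at most $(1+T)^2e^{-n^2}$ |
| $r_0,\ \chi_x,\ S_{xx},\ S_{xv}$ | at most $e^{-n^2}$ |
| $\mathrm{Re}\,\chi_v$ for $m=1$ | $\sim-\omega^2\delta_n$ |
| $\mathrm{Im}\,\chi_v$ for $m=2$ | $\sim\omega^3\delta_n$ |
| $S_{vv}$ for $m=2$ | $\sim2D\omega^2\delta_n$ |

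The relations (1) thus have no Hölder-stable counterpart, in the sense of sec. III A, on any $C^k$ neighborhood of the LIF model. Strong or adaptive stimulation of the kind defined in sec. II does not restore a polynomial rate of estimation. To leading order, the hidden contribution satisfies the equilibrium fluctuation-dissipation theorem, $\Delta S_{vv}=2D\,\mathrm{Im}\,\Delta\chi_v/\omega$.

The bound is asymptotic and concerns the worst case. The voltage differences are small and the constants are far from optimized, so the result does not speak against Eq. (1) as an approximation for nearly linear neurons. It does not cover purely colored noise, rough stimuli such as an ideal Ornstein-Uhlenbeck process, or a nonlinearity known up to finitely many parameters. We have not proved a matching upper bound, and the optimal growth of the recording time remains open.

## Appendix A: The initial pair of profiles

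Fix a smooth bump $\phi\ge0$ with maximum one and support inside $(0,1)$. For $\nu\in\{0,\pm1\}$, the signature of the profile $\phi_\nu=\nu\alpha\phi$ on $[0,1]$ has the first-degree part

$$
\Lambda_\nu=X_0+G(\nu\alpha)X_++G(-\nu\alpha)X_-,\qquad G(s)=\int_0^1e^{s\phi}\,dy .
$$

We have

$$
\begin{aligned}
\Lambda_1-\Lambda_{-1}&=[G(\alpha)-G(-\alpha)]\,(X_+-X_-),\\
\Lambda_1+\Lambda_{-1}-2\Lambda_0&=[G(\alpha)+G(-\alpha)-2]\,(X_++X_-).
\end{aligned}
$$

Both prefactors exceed a positive constant times $\alpha^2$. Each letter is therefore a combination of the $\Lambda_\nu$ with coefficients $O(\alpha^{-2})$. Using the Jacobi identity, we can write

$$
Z=\sum_{\boldsymbol\nu}z_{\boldsymbol\nu}\,[\Lambda_{\nu_1},[\Lambda_{\nu_2},\dots,[\Lambda_{\nu_{d-1}},\Lambda_{\nu_d}]\dots]],\qquad|z_{\boldsymbol\nu}|\le C\alpha^{-2d}.
$$

Every nested bracket is the leading difference of some pair. For degree two, the pair $(\phi_\mu\phi_\nu,\phi_\nu\phi_\mu)$ has $\mathcal D=[\Lambda_\nu,\Lambda_\mu]+O_3$. Suppose $(U,V)$ has $\mathcal D=p+O_{j+1}$, with $p$ homogeneous of degree $j$. Inserting $\mathcal S(V)=\mathcal S(U)+\mathcal D$ gives

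$$
\begin{aligned}
\mathcal S(U\phi_\nu V)-\mathcal S(V\phi_\nu U)&=[\mathcal S_1(U)+\Lambda_\nu,\ p]+O_{j+2},\\
\mathcal S(VU)-\mathcal S(UV)&=-[\mathcal S_1(U),\ p]+O_{j+2}.
\end{aligned}
$$

Leading differences of the same degree add when pairs are concatenated. Hence the pair $(V\phi_\nu UUV,\ U\phi_\nu VVU)$ has the difference $[\Lambda_\nu,p]+O_{j+2}$, which completes the induction.

For small $\alpha$ we have $|\theta z_{\boldsymbol\nu}|\le1$. For each $\boldsymbol\nu$, take its pair dilated by $(2+\theta z_{\boldsymbol\nu})^{1/d}$, together with the interchanged pair dilated by $2^{1/d}$. Concatenating all these pairs gives Eq. (15). The number of bumps depends only on $d$, and all dilation factors lie in $[1,3]$.

## Appendix B: Derivation of Eq. (29)

We use the interior parabolic Schauder estimate, combined with the local maximum principle [14]. Suppose that $\dot w=w''+c_1w'+c_0w+s$ on a backward parabolic cylinder $\mathcal C_1$ of radius one, and that $c_0,c_1$ are bounded and Lipschitz with constant one. Then, in parabolic Hölder norms,

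$$
\|w\|_{C^{2+1/2}(\mathcal C_{1/2})}\le C\big(\|w\|_{L^1(\mathcal C_1)}+\|s\|_{C^{1/2}(\mathcal C_1)}\big). \tag{31}
$$

We apply this near $v_*$ to $w=P$ and, with time reversed, to $w=u$.

Continue the input by its Taylor series for a time $1/(2A)$ beyond both ends of $[0,T']$. The continuation obeys Eq. (3) with $2A$ in place of $A$. Extend $P$ by zero to $t<0$ and $u$ by zero to $t>T'$. Both remain solutions near $v_*$; for $P$ this uses $v_*\ne v_R$.

Now measure voltage in units of $\rho$ and time in units of $\rho^2$. The coefficients become $c_1=\mp\rho(f+I)$ and $c_0=-\rho^2f'$ or $0$. The $C^2$ norms of $f_U,f_V$ near $v_*$ are bounded independently of $K$. Because $\int P\,dv\le1$ and $|u|\le1$, the $L^1$ norm of $w$ on a unit cylinder is at most $C/\rho$.

In the frame moving with velocity $I$, the input drops out of $c_1$, and the coefficients are Lipschitz even across break points. Equation (31) therefore gives $|w|+|w'|\le C/\rho$ at all times. It also shows that $w$ is continuous and piecewise continuously differentiable in time.

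Between break points, $w$ is smooth, and $\partial_t^jw$ solves the same equation with the source

$$
s=\sum_{i=1}^j\binom ji(\partial_t^ic_1)\,\partial_t^{j-i}w'.
$$

Here $|\partial_t^ic_1|\le\rho^{2i+1}(2A)^{i+1}i!$. For $j\le n+1$ and large $n$, the Lipschitz norms of the coefficients in this sum add up to at most one. Induction on $j$ in Eq. (31) yields

$$
|\partial_t^jw|+|\partial_t^jw'|\le C^{j+1}/\rho\qquad(j\le n+1),
$$

provided that no break point lies in the preceding $n+2$ rescaled time units. Since $(n+2)\rho^2<1/(2A)$, this condition holds on $F$ for $P$ and, in reversed time, on $B$ for $u$. Derivatives at the ends of the intervals are one-sided.

In the original units, we thus have $|P|_{n+1}+|P'|_{n+1}\le C\rho^{-2}$ on $F$, and the same bound for $u$ on $B$. On the complementary sets, the pointwise estimate bounds the dual norms by $CT\rho^{-2}$. Together with $J=(f_U+I)P-P'$ and $|I|_{n+1}\le2A$, this proves Eq. (29).
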